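\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Bco}{B_{\mathrm{co}}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\St}{\widetilde{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Combined Preconditioning: Sharp Estimates and\\ Near-Optimality among Stable Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the combined preconditioner for a symmetric positive definite operator $A$, in which a symmetric positive semidefinite preconditioner $B$ is applied between a non-expansive smoother $S$ and its transpose. Hu et al.\ compared this method with its two components. We compare it with other ways of combining them. If a nonnegative linear combination of $S+S^T-SAS^T$ and $B$ gives condition number $K$, then the combined preconditioner, with $B$ suitably scaled, gives at most $4K^2/(4K-1)\le K+1/3$. The first bound is best possible. We then prove a Markov inequality for noncommutative polynomial combinations that are stable, meaning that they always turn normalized components into a normalized operator. For symmetric components with the spectra of $SA$ and $BA$ in $[0,1]$, it follows that no stable combination of the same cost can raise any eigenvalue of the preconditioned operator by more than a factor of three, on any problem. With Chebyshev smoothing, an analogous comparison per unit of work holds against stable combinations of every degree.
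\end{abstract}

\section{Introduction}\label{sec:intro}
We consider a symmetric positive definite (SPD) linear system for which two approximate solvers are available, neither of them satisfactory alone. The pressure equations of reservoir simulation are a typical case. Incomplete factorizations slow down as the grid is refined, and algebraic multigrid (AMG) can slow down on distorted grids with rough coefficients. One would like to know how much can be gained by using both solvers, and how they should be put together.

Hu, Wu, Wu, Xu, Zhang, Zhang, and Zikatanov \cite{Hu} proposed to apply a smoother $S$, an SPD preconditioner $B$, and $S^T$, in this order. They proved that the resulting \emph{combined preconditioner} $\Bco$ is SPD whenever $\|I-SA\|_A\le1$; related conditions appear in \cite{HV}. Their main estimate assumes that $\|I-SA\|_A^2\le\rho<1$ and that the extreme eigenvalues of $BA$ satisfy $m_0\le1<m_1$. It states that
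\begin{equation}\label{eq:old}
\kappa(\Bco A)\le\frac{1+\rho(m_1-1)}{1-\rho(1-m_0)}.
\end{equation}
They deduced that $\Bco$ improves on $B$ and, under a further condition, is no worse than the symmetrized smoother. However, \eqref{eq:old} cannot tell whether the components fail on the same vectors or on different ones. The theory of inexact two-grid methods \cite{Notay,XuZhang} treats products of the same form. When the coarse space is taken to be the whole space, as it must be for an SPD operator $B$, the upper bounds of \cite{XuZhang} reduce to the eigenvalue bounds behind \eqref{eq:old}.

Multiplicative methods have also been compared with additive ones. Bj{\o}rstad and Mandel \cite{BM} treated two orthogonal projections, and Griebel and Oswald \cite{GO} treated general Schwarz methods. Closest to our first comparison is the work of Notay and Napov \cite{NN}. They showed that if one component is an exact coarse-grid correction and the other is suitably scaled, then the multiplicative variant has the smaller condition number. Lottes \cite{Lottes} studied which polynomial smoothers optimize the bounds for a multiplicative cycle. However, these results concern combinations of a prescribed form. They leave open whether another arrangement of the same components could be much better.

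In this paper, we extend the comparison in \cite{Hu} from the two components to their combinations. We first replace \eqref{eq:old} by an estimate that evaluates both components on the same vector. It needs weaker assumptions, is never larger than \eqref{eq:old}, and can be smaller by an arbitrary factor. We next show that, with $B$ suitably scaled,
\[
\kappa(\Bco A)\le\frac{4K^2}{4K-1}\le K+\frac13 ,
\]
where $K$ is the condition number given by any SPD combination $\alpha(S+S^T-SAS^T)+\beta B$ with $\alpha,\beta\ge0$. Neither component needs to be a projection, and the first bound is sharp for every $K$.

Our main result, Theorem~\ref{thm:main}, allows the competitor to be any noncommutative polynomial in the components, subject to a stability condition. For symmetric operators, the condition says that the competitor $C$ satisfies $0\le CA\le I$ whenever $0\le SA\le I$ and $0\le BA\le I$. If $S$ and $B$ are symmetric and scaled in this way, and $C$ uses $S$ twice and $B$ once, as $\Bco$ does, we obtain
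\[
\lambda_j(CA)\le3\,\lambda_j(\Bco A)\qquad\text{for every } j .
\]
This holds on each individual problem, even if the competitor was designed for that problem. The theorem also covers nonsymmetric smoothers and competitors of any degree, with explicit constants. Its proof rests on a Markov inequality for noncommuting operators, which to our knowledge is new. The theorem compares eigenvalues under a common normalization; Remark~\ref{rem:actual} shows that actual condition numbers cannot be compared in this generality.

Section~\ref{sec:def} contains the spectral estimates and the comparison with additive combinations. General combinations, including those formed by Krylov methods, are the subject of Section~\ref{sec:other}. In Section~\ref{sec:example} we specialize to incomplete Cholesky factorization and AMG, and we close with some remarks in Section~\ref{sec:end}.

\section{The combined preconditioner and its spectrum}\label{sec:def}
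Let $A$ be an SPD operator on a real Hilbert space $V$ of dimension $n$, and consider the system $Au=f$. We write $R^T$ for the adjoint of $R$ in the inner product $(\cdot,\cdot)$, and $R^*$ for its adjoint in $(\cdot,\cdot)_A=(A\cdot,\cdot)$. Thus $(RA)^*=R^TA$. The terms \emph{symmetric}, SPD, and SPSD (symmetric positive semidefinite) refer to $(\cdot,\cdot)$. The terms \emph{unit}, \emph{orthogonal}, and \emph{self-adjoint}, and all operator inequalities, refer to $(\cdot,\cdot)_A$.

The eigenvalues of a self-adjoint operator $Y$ are $\lambda_1(Y)\le\dots\le\lambda_n(Y)$, and $\kappa(Y)=\lambda_n(Y)/\lambda_1(Y)$. We use the Courant--Fischer theorem in the following form: every subspace of dimension $j$ contains a unit vector $v$ with $(Yv,v)_A\ge\lambda_j(Y)$.

Throughout this section, $B$ is SPSD and the smoother $S$ is \emph{non-expansive}, that is, $E=I-SA$ satisfies $\|E\|_A\le1$. The method of \cite{Hu} performs the three updates
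\[
u\leftarrow u+S(f-Au),\qquad u\leftarrow u+B(f-Au),\qquad u\leftarrow u+S^T(f-Au).
\]
They define the symmetric operator $\Bco$ through
\begin{equation}\label{eq:Bco}
I-\Bco A=E^*(I-BA)E .
\end{equation}
In particular, $0\le\Bco A\le I$ if $BA\le I$. The smoother has two symmetrizations,
\[
\St=S+S^T-S^TAS,\qquad \Sb=S+S^T-SAS^T .
\]
Since $\St A=I-E^*E$ and $\Sb A=I-EE^*$, the operators $\St A$ and $\Sb A$ have the same eigenvalues, and they coincide if $S$ is symmetric. For a unit vector $v$, we set
\[
s(v)=(\Sb Av,v)_A=1-\|E^*v\|_A^2\in[0,1],\qquad t(v)=(BAv,v)_A\ge0 .
\]

\begin{lemma}\label{lem:basic}
{\rm(a)} If $v=Ew$ is a unit vector, then
\[
\frac{(\Bco Aw,w)_A}{\|w\|_A^2}=1-\frac{1-t(v)}{\|w\|_A^2}
\qquad\text{and}\qquad \frac1{\|w\|_A^2}\le1-s(v).
\]
{\rm(b)} If $\lambda=\lambda_j(\Bco A)<1$, there is a subspace $U$ of dimension $j$ in which every unit vector has the form $v=Ew$ with
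\begin{equation}\label{eq:U}
1-t(v)\ge(1-\lambda)\|w\|_A^2 .
\end{equation}
\end{lemma}
\begin{proof}
The identity in (a) is \eqref{eq:Bco}. The inequality follows from $1=(w,E^*v)_A\le\|w\|_A\|E^*v\|_A$.

For (b), let $W$ be spanned by the first $j$ eigenvectors of $\Bco A$. For $w\in W$, we have
\[
((I-BA)Ew,Ew)_A\ge(1-\lambda)\|w\|_A^2 .
\]
Hence $E$ is injective on $W$, and $U=EW$ has the required properties.
\end{proof}

Let $\varphi_0$ and $\varphi_1$ be the minimum and the maximum, over unit vectors, of
\[
\varphi(v)=1-(1-s(v))(1-t(v)),
\]
and let $m_0=\lambda_1(BA)$ and $m_1=\lambda_n(BA)$. The next result contains both the positive definiteness theorem of \cite{Hu} and the estimate \eqref{eq:old}.

\begin{theorem}\label{thm:joint}
The eigenvalues of $\Bco A$ lie in $[\min\{1,\varphi_0\},\max\{1,\varphi_1\}]$. The operator $\Bco$ is SPD if and only if $\Sb+B$ is SPD. If this is the case and $m_0\le1\le m_1$, then
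\begin{equation}\label{eq:joint}
\kappa(\Bco A)\le\varphi_1/\varphi_0 .
\end{equation}
If also $\|E\|_A^2\le\rho<1$, then $\varphi_1/\varphi_0$ is at most the right side of \eqref{eq:old}.
\end{theorem}
\begin{proof}
Let $w\ne0$. If $Ew=0$, the Rayleigh quotient of $\Bco A$ at $w$ is $1$. Otherwise, scale $w$ so that $v=Ew$ is a unit vector. By Lemma~\ref{lem:basic}(a), the quotient equals $1-\vartheta(1-s(v))(1-t(v))$ for some $\vartheta\in(0,1]$. It therefore lies between $1$ and $\varphi(v)$, which proves the first claim.

If $\Sb+B$ is SPD, then $s+t>0$ on the unit sphere, so $\varphi=s+(1-s)t>0$ and $\Bco$ is SPD. If it is not, there is a unit vector with $s(v)=t(v)=0$. Then $EE^*v=v$, and $w=E^*v$ is a unit vector with $Ew=v$. Lemma~\ref{lem:basic}(a) gives $(\Bco Aw,w)_A=0$.

If $m_0\le1\le m_1$, some unit vector has $t(v)=1$. Thus $\varphi_0\le1\le\varphi_1$, and \eqref{eq:joint} follows. Finally, $0\le1-s\le\rho$ and $m_0\le t\le m_1$ imply $1-\rho(1-m_0)\le\varphi\le1+\rho(m_1-1)$.
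\end{proof}

Several of our examples are diagonal. The \emph{diagonal problem with points} $(s_i,t_i)\in[0,1]\times[0,\infty)$ has $A=I$, $S=\diag(1-\sqrt{1-s_i})$, and $B=\diag(t_i)$. For this problem, $\Sb=\diag(s_i)$ and $\Bco=\diag(s_i+(1-s_i)t_i)$, and the pairs $(s(v),t(v))$ fill the convex hull of the points.

\begin{remark}
For the points $(1,\epsilon)$ and $(\epsilon,2)$, with $0<\epsilon<1$, the right side of \eqref{eq:old} is $1/\epsilon$. Here $s+t\ge1$ and $t\le2$, so $\varphi_0\ge3/4$ and $\varphi_1\le2$. The bound \eqref{eq:joint} is thus at most $8/3$ for every $\epsilon$.
\end{remark}

\subsection{Effectiveness of $\Bco$ relative to additive combinations}
We first relate each eigenvalue of $\Bco A$ to the corresponding eigenvalue of the additive method. The lower bound below is a form of the arithmetic--geometric mean inequality for singular values of Bhatia and Kittaneh \cite{BK}.

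\begin{lemma}\label{lem:add}
Assume that $BA\le I$, and let $\mu_j=\lambda_j((\Sb+B)A)\in[0,2]$. Then
\[
\mu_j-\tfrac14\mu_j^2\le\lambda_j(\Bco A)\le2\mu_j,\qquad j=1,\dots,n .
\]
\end{lemma}
\begin{proof}
Let $\lambda=\lambda_j(\Bco A)\le1$. The lower bound is clear if $\lambda=1$. Otherwise, the subspace $U$ of Lemma~\ref{lem:basic} contains a unit vector with $s+t\ge\mu_j$. As $s,t\le1$, the two parts of that lemma give
\[
1-\lambda\le(1-s)(1-t)\le\Big(1-\frac{s+t}2\Big)^2\le\Big(1-\frac{\mu_j}2\Big)^2 .
\]

For the upper bound, let $Q=(I-BA)^{1/2}$, and define $G:V\times V\to V$ by $G(y,z)=Ey+Qz$. Then $GG^*=2I-(\Sb+B)A$, so the $j$th largest eigenvalue of $G^*G$ is $2-\mu_j$. Moreover,
\[
\|G(y,z)\|_A^2\le\|y\|_A^2+\|z\|_A^2+2(QEy,z)_A .
\]
The quadratic form on the right has eigenvalues $1\pm\sigma_i$, where $\sigma_i=(1-\lambda_i(\Bco A))^{1/2}$ are the singular values of $QE$. Hence $2-\mu_j\le1+\sqrt{1-\lambda}\le2-\lambda/2$.
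\end{proof}

Let $\Bco(\omega)$ denote the combined preconditioner built from $S$ and $\omega B$.

\begin{theorem}\label{thm:add}
Let $\alpha,\beta\ge0$ be such that $\alpha\Sb+\beta B$ is SPD, and let $K=\kappa((\alpha\Sb+\beta B)A)$. Then there is an $\omega\ge0$ for which
\begin{equation}\label{eq:third}
\kappa(\Bco(\omega)A)\le\frac{4K^2}{4K-1}\le K+\frac13 .
\end{equation}
If $\lambda_n(\Sb A)=\lambda_n(BA)=1$, then $\omega=1$ serves for all $\alpha$ and $\beta$. For every $K\ge1$, the first bound in \eqref{eq:third} is best possible.
\end{theorem}
\begin{proof}
The second inequality is $K/(4K-1)\le1/3$. For the first, scale $\alpha$ and $\beta$ so that
\[
K^{-1}I\le(\alpha\Sb+\beta B)A\le I .
\]

Suppose that $\alpha\le1$, and take $\omega=\beta$. Then $\omega BA\le I$ and $(\Sb+\omega B)A\ge K^{-1}I$. Since $\mu-\mu^2/4$ increases on $[0,2]$, Lemma~\ref{lem:add} places the spectrum of $\Bco(\omega)A$ in $[K^{-1}-K^{-2}/4,\,1]$. This is \eqref{eq:third}. If $\lambda_n(\Sb A)=\lambda_n(BA)=1$, then necessarily $\alpha,\beta\le1$, and the same argument applies with $\omega=1$.

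Suppose now that $\alpha>1$. Take $\omega=\beta/\alpha$ and $d=1/\alpha<1$, so that $(d/K)I\le(\Sb+\omega B)A\le dI$. The operator $Y=\Sb A=I-EE^*$ satisfies $0\le Y\le dI$, and in particular $E$ is invertible. For $0\le y\le d$, we have
\[
(1-d+y)(1-y)=1-d+y(d-y)\ge1-d .
\]
Consequently,
\[
I-\omega BA\ge(1-d)I+Y\ge(1-d)(EE^*)^{-1}.
\]
By \eqref{eq:Bco}, $\Bco(\omega)A\le dI$. Lemma~\ref{lem:add} gives
\[
\lambda_1(\Bco(\omega)A)\ge\frac dK\Big(1-\frac d{4K}\Big)\ge\frac dK\Big(1-\frac1{4K}\Big),
\]
and \eqref{eq:third} follows again.

For sharpness, take the diagonal problem with points $(1,0)$, $(0,1)$, and $(\delta,\delta)$, where $\delta=1/(2K)$. Then $\kappa(\Sb+B)=K$ and
\[
\Bco(\omega)=\diag\big(1,\ \omega,\ \delta+\omega\delta(1-\delta)\big).
\]
The last entry is at most $(2\delta-\delta^2)\max\{1,\omega\}$. For every $\omega$, the condition number is therefore at least $1/(2\delta-\delta^2)=4K^2/(4K-1)$.
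\end{proof}

\begin{remark}
The additive method can thus be slightly better than $\Bco$, but it can also be arbitrarily worse. For the points $(1,L)$ and $(1/L,1)$, with $L\ge1$, we have $\Bco A=I$, whereas every nonzero choice of $\alpha,\beta\ge0$ gives $K=L$.
\end{remark}

\begin{remark}
For nonsymmetric $S$, one cannot replace $\Sb$ by $\St$. If $A=I$, $E=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$, and $B=\diag(1,0)$, then $\St+B=I$, but $\Bco(\omega)$ is singular for every $\omega$.
\end{remark}

\section{Other combinations of the two components}\label{sec:other}
We now admit arbitrary sums and products of the components. Since we are going to compare eigenvalues, we first fix a scale. We call an operator $R$ \emph{normalized} if $\|I-2RA\|_A\le1$ or, equivalently, if
\begin{equation}\label{eq:norm}
\|RAv\|_A^2\le(RAv,v)_A\qquad\text{for all }v\in V .
\end{equation}
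For symmetric $R$, this means that $0\le RA\le I$. If $R$ is normalized, then so is $R^T$, and $R$ is non-expansive. Conversely, a non-expansive smoother becomes normalized when it is divided by two, and an SPD preconditioner when it is divided by $m_1$.

A pair $(S,B)$ is \emph{admissible} if $S$ and $B$ are normalized and $B$ is symmetric. For such a pair and a unit vector $v$, we write
\[
x=x(v)=(SAv,v)_A\in[0,1],\qquad t=t(v)=(BAv,v)_A\in[0,1].
\]

\begin{definition}\label{def:rule}
A \emph{rule of degree $(p,q)\ne(0,0)$} is a real polynomial $h$ in three noncommuting variables, without constant term, in which each monomial has at most $p$ factors from the first two variables and at most $q$ factors equal to the third. It assigns to $(S,B)$ the operator $C$ given by
\[
CA=h(SA,S^TA,BA).
\]
The rule is \emph{stable} if $C$ is normalized for every admissible pair on $V$. When the smoother under consideration is symmetric, we require this only for admissible pairs with symmetric $S$.
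\end{definition}

Consider an algorithm that applies $S$, $S^T$, or $B$ to residuals, applies $A$ to corrections, and forms fixed linear combinations of vectors of either kind. If it uses $S$ and $S^T$ at most $p$ times in total and $B$ at most $q$ times, it defines a rule of degree $(p,q)$. Weighted sums, products in any order, polynomial accelerations, and nestings of these are all included. The preconditioner $\Bco$ is a stable rule of degree $(2,1)$.

For two natural classes of rules, stability is only a matter of scaling. A rule whose iteration is non-expansive for all admissible pairs becomes stable when divided by two. A rule that yields an SPSD preconditioner for all admissible pairs has a stable positive multiple, because the admissible pairs form a compact set. The coefficients of a stable rule may be chosen with full knowledge of the problem to which it will be applied.

\subsection{A Markov inequality for stable rules}
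We show that a stable rule cannot act strongly on a vector on which both components act weakly. To this end, we move each component along an ellipse, inside the admissible set, until it annihilates the vector. This adapts the inscribed ellipse method of Sarantopoulos \cite{Sar} to operators, by means of the dilation of Halmos \cite{Halmos}.

\begin{lemma}\label{lem:ellipse}
Let $\|F\|_A\le1$, let $v$ be a unit vector, and write $(Fv,v)_A=\cos\phi$ with $0\le\phi\le\pi$. There is a family of operators $F(\theta)=F_0+F_1\cos\theta+F_2\sin\theta$ on $V$ such that
\[
\|F(\theta)\|_A\le1\ \text{ for all }\theta\in\mathbb R,\qquad F(\phi)=F,\qquad F(0)v=F(0)^*v=v .
\]
If $F$ is self-adjoint, then so is every $F(\theta)$.
\end{lemma}
\begin{proof}
If $\phi\in\{0,\pi\}$, equality in the Cauchy--Schwarz inequality gives $Fv=F^*v=(\cos\phi)v$. We let $F(\theta)$ multiply $v$ by $\cos\theta$ and agree with $F$ on the orthogonal complement of $v$.

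Let $0<\phi<\pi$. The Halmos dilation
\[
Z=\begin{pmatrix}F&(I-FF^*)^{1/2}\\(I-F^*F)^{1/2}&-F^*\end{pmatrix}
\]
is an orthogonal operator on $V\times V$, because $F(I-F^*F)^{1/2}=(I-FF^*)^{1/2}F$. With the isometry $Jy=(y,0)$, we have $F=J^*ZJ$. Put $e=Jv$. Then $Ze=(\cos\phi)e+(\sin\phi)e'$ for a unit vector $e'$ orthogonal to $e$. Let $R(\theta)$ rotate the plane $P=\operatorname{span}\{e,e'\}$ through the angle $\theta$, from $e$ towards $e'$, and fix $P^\perp$. Define
\[
F(\theta)=J^*R(\theta-\phi)ZJ .
\]
This family has the required form, its norm is at most one, and $F(\phi)=F$. Since $R(-\phi)Ze=e$, we have $F(0)v=v$. Then $(F(0)^*v,v)_A=1$, which forces $F(0)^*v=v$.

If $F$ is self-adjoint, so is $Z$, and $Z^2=I$. Thus $Z$ exchanges the independent vectors $e$ and $Ze$. It acts on $P$ as a reflection and leaves $P^\perp$ invariant. In a plane, the product of a rotation and a reflection is a reflection. Hence $R(\theta-\phi)Z$ is self-adjoint on both $P$ and $P^\perp$, and $F(\theta)$ is self-adjoint.
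\end{proof}

We also need the Bernstein--Szeg\H{o} inequality \cite[Section 5.1]{BE}. If $g$ is a real trigonometric polynomial of degree at most $m$ and $|g|\le1$ on $\mathbb R$, then
\begin{equation}\label{eq:szego}
g'(\theta)^2\le m^2\big(1-g(\theta)^2\big)\qquad\text{for all }\theta\in\mathbb R .
\end{equation}

\begin{theorem}\label{thm:markov}
Let $(S,B)$ be admissible, and let $C$ be given by a stable rule of degree $(p,q)$. For every unit vector $v$,
\begin{equation}\label{eq:markov}
(CAv,v)_A\le\sin^2\Big(\min\Big\{\frac\pi2,\ p\arcsin\sqrt x+q\arcsin\sqrt t\Big\}\Big)\le\big(p\sqrt x+q\sqrt t\big)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:ellipse} to $F=I-2SA$ and to $G=I-2BA$, with the same vector $v$. The corresponding angles are $\phi=2\arcsin\sqrt x$ and $\psi=2\arcsin\sqrt t$. Define
\[
S(\theta)A=\tfrac12(I-F(\theta)),\qquad B(\eta)A=\tfrac12(I-G(\eta)).
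\]
Every pair $(S(\theta),B(\eta))$ is admissible, and $S(\theta)$ is symmetric if $S$ is. Let $C(\theta,\eta)$ be the operator that the rule assigns to this pair, and put
\[
g(\theta,\eta)=1-2\,(C(\theta,\eta)Av,v)_A .
\]
This is a real trigonometric polynomial of degree at most $p$ in $\theta$ and at most $q$ in $\eta$. Stability gives $|g|\le1$. The operators $S(0)A$, $S(0)^TA$, and $B(0)A$ all annihilate $v$. Since $h$ has no constant term, it follows that $g(0,0)=1$.

Fix $0<r<1$. By \eqref{eq:szego}, applied to $rg$ in each variable, the partial derivatives of the smooth function $\arccos(rg)$ are bounded in absolute value by $p$ and $q$, respectively. Hence
\[
\arccos\big(rg(\phi,\psi)\big)\le\arccos r+p\phi+q\psi .
\]
Let $r\to1$, and use $\arccos(1-2y)=2\arcsin\sqrt y$ with $y=(CAv,v)_A\in[0,1]$. We obtain
\[
\arcsin\sqrt{(CAv,v)_A}\le p\arcsin\sqrt x+q\arcsin\sqrt t ,
\]
which is the first inequality. The function $a\mapsto\sin(\min\{\pi/2,a\})$ is concave on $[0,\infty)$ and vanishes at zero. It is therefore subadditive, and this gives the second inequality.
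\end{proof}

\begin{remark}
The first bound in \eqref{eq:markov} is attained whenever $|p-q|\le1$ and $p\phi+q\psi\le\pi$. Take $A=I$ on $\mathbb R^2$ and $v=(1,0)$. Let $F$ and $G$ be the reflections that act on polar angles by $a\mapsto\phi-a$ and $a\mapsto-\psi-a$. Let $I-2CA$ be an alternating product of $p$ factors $F=I-2SA$ and $q$ factors $G=I-2BA$. This rule is stable, and the product moves $v$ to the polar angle $\pm(p\phi+q\psi)$, which gives equality. The same addition of angles underlies Grover's search algorithm and the proof of its optimality \cite{Zalka}.
\end{remark}

\subsection{Effectiveness of $\Bco$ relative to stable rules}
Competitors may use one component much more often than the other. To match them, we allow polynomial smoothing. For $k\ge1$, let $e_k$ be the polynomial of degree $k$ defined by
\[
e_k(\sin^2\theta)=\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta},\qquad\text{and let}\qquad c_k=\tfrac43k(k+1).
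\]
This is a scaled Chebyshev polynomial of the fourth kind, with $e_k(0)=1$. Put $D=(S+S^T)/2$, and define the smoother $S_k$ by $I-S_kA=e_k(DA)$. It can be applied with $k$ applications of $D$ by a three-term recurrence \cite{Lottes}. We write $B_k$ for the combined preconditioner built from $S_k$ and $B$.

The next lemma is a smoothing property of the kind used in V-cycle theory \cite{McC}. Part (ii) is classical, and part (iii) is due to Lottes \cite{Lottes}. We include the short proofs.

\begin{lemma}\label{lem:smooth}
Let $S$ be normalized. If $v=Ew$ is a unit vector, then $\|w\|_A^2\ge1+c\,x(v)$ in each of the following cases:
\begin{enumerate}
\item[\rm(i)] $E=I-SA$ and $c=1$;
\item[\rm(ii)] $E=I-SA$, $S$ is symmetric, and $c=2$;
\item[\rm(iii)] $E=I-S_kA$ and $c=c_k$.
\end{enumerate}
In particular, $S_k$ is non-expansive.
\end{lemma}
\begin{proof}
(i) By \eqref{eq:norm} for $S^T$, we have $s(v)=2x-\|S^TAv\|_A^2\ge x$. Lemma~\ref{lem:basic}(a) gives $\|w\|_A^2\ge1/(1-s(v))\ge1+x$.

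In the other two cases, $E=e(DA)$ for a polynomial $e$. Since $0\le DA\le I$ and $x(v)=(DAv,v)_A$, it suffices to show that $e(y)^2(1+cy)\le1$ on $[0,1]$.

(ii) We have $(1-y)^2(1+2y)=1-3y^2+2y^3\le1$.

(iii) Let $m=2k+1$, so that $c_k=(m^2-1)/3$. We must show that
\[
\sin^2(m\theta)\,(\csc^2\theta+c_k)\le m^2\qquad\text{for }0<\theta\le\pi/2 .
\]
If $\theta\ge\pi/m$, then $\sin\theta\ge2/m$, and the left side is at most $m^2/4+m^2/3$. For $\theta<\pi/m$, consider
\[
\chi(\theta)=\csc^2\theta-\theta^{-2}=\sum_{l\ne0}(\theta-l\pi)^{-2}.
\]
This function is even and convex on $(-\pi,\pi)$, with $\chi(0)=1/3$, so it increases on $[0,\pi)$. Therefore
\[
m^2\csc^2(m\theta)-\csc^2\theta=m^2\chi(m\theta)-\chi(\theta)\ge(m^2-1)\chi(\theta)\ge c_k. \qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $(S,B)$ be admissible. Let $(M,c)$ be $(\Bco,1)$ or $(B_k,c_k)$; if $S$ is symmetric, $(M,c)=(\Bco,2)$ is also allowed. Let $C$ be given by any stable rule of degree $(p,q)$, and put
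\[
\gamma_j=\lambda_j\big(\tfrac12(C+C^T)A\big),\qquad N=\frac{p^2}c+q^2 .
\]
Then
\begin{equation}\label{eq:main}
\frac{\gamma_j}{N+\gamma_j}\le\lambda_j(MA)\le1,\qquad j=1,\dots,n .
\end{equation}
In particular, $\kappa(MA)\le1+N/\gamma_1$ if $\gamma_1>0$. Furthermore, if $S$ is symmetric and $(p,q)=(2,1)$, then
\begin{equation}\label{eq:three}
\gamma_j\le3\,\lambda_j(\Bco A),\qquad j=1,\dots,n .
\end{equation}
\end{theorem}
\begin{proof}
We have $MA\le I$ because $BA\le I$, and $0\le\gamma_j\le1$ because $C$ is normalized. We may therefore assume that $\lambda=\lambda_j(MA)<1$.

Apply Lemma~\ref{lem:basic}(b), with $S_k$ in place of $S$ if $M=B_k$. By \eqref{eq:U} and Lemma~\ref{lem:smooth}, every unit vector $v\in U$ satisfies $1-t\ge(1-\lambda)(1+cx)$. Thus
\begin{equation}\label{eq:key}
\lambda\ge\frac{cx+t}{1+cx}\ge\frac{cx+t}{1+cx+t}.
\end{equation}
Since $\dim U=j$, we can choose $v$ so that $(CAv,v)_A\ge\gamma_j$. Theorem~\ref{thm:markov} and the Cauchy--Schwarz inequality give
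\[
\gamma_j\le\big(p\sqrt x+q\sqrt t\big)^2\le N(cx+t).
\]
As $y/(1+y)$ is increasing, \eqref{eq:main} follows from \eqref{eq:key}.

For \eqref{eq:three}, let $a=\arcsin\sqrt x$ and $b=\arcsin\sqrt t$. In view of \eqref{eq:markov}, and of \eqref{eq:key} with $c=2$, it is enough to prove that
\begin{equation}\label{eq:scalar}
\sin^2\big(\min\{\pi/2,\,2a+b\}\big)\le3\,\frac{2x+t}{1+2x}\qquad\text{for }x,t\in[0,1].
\end{equation}
The right side is nondecreasing in $x$ and in $t$. If $2a+b>\pi/2$, we can decrease $a$ and $b$ until $2a+b=\pi/2$ without changing the left side. We may thus assume that $2a+b\le\pi/2$. Then
\[
0\le\sin(2a+b)\le\sin2a+\cos2a\,\sin b=\sqrt{2(1-x)}\,\sqrt{2x}+(1-2x)\sqrt t .
\]
By the Cauchy--Schwarz inequality, $\sin^2(2a+b)\le(3-6x+4x^2)(2x+t)$. Finally,
\[
(3-6x+4x^2)(1+2x)=3-8x^2(1-x)\le3,
\]
which proves \eqref{eq:scalar}.
\end{proof}

\begin{remark}\label{rem:const}
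For symmetric $S$ and $c=2$ or $c=c_k$, the constant $N$ is within a factor of two of the best possible one. Let $T_p$ be the Chebyshev polynomial of the first kind. Take $SA=\epsilon I$, $B=0$, and the stable rule $I-2CA=T_p(I-2SA)$. As $\epsilon\to0$, we have $\gamma_j\sim p^2\epsilon$ and $\lambda_j(MA)\sim c\epsilon$. Taking instead $S=0$, $BA=\epsilon I$, and $I-2CA=T_q(I-2BA)$ gives the ratio $q^2$. Thus $N$ cannot be replaced by a number below $\max\{p^2/c,q^2\}\ge N/2$. The first example also shows that the best constant in \eqref{eq:three} is at least $2$.
\end{remark}

\begin{remark}\label{rem:actual}
For symmetric $C$, the number $1/\gamma_1$ is the bound on $\kappa(CA)$ obtained from the guarantee $CA\le I$. It cannot be replaced in Theorem~\ref{thm:main} by $\kappa(CA)$ itself, because a polynomial can be fitted to a known spectrum. For example, let $A=I$, $S=\diag(\epsilon,1)$, and $B=0$, with $0<\epsilon<1$. The stable rule $CA=SA((1+\epsilon)I-SA)$ gives $CA=\epsilon I$, whereas $\kappa(\Bco A)>1/(2\epsilon)$.
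\end{remark}

The standard estimate for the work of the preconditioned conjugate gradient (PCG) method is proportional to the cost of one step times the square root of the bound on the condition number. We next show that, in this measure, one choice of $k$ competes with stable rules of all degrees. Let $S$ be symmetric. Suppose that an application of $SA$ costs $1$ and an application of $BA$ costs $\tau$, and neglect vector operations. The assumptions on $S$ and $B$ are now identical, so we may name the components so that $\tau\ge1$. One PCG step with $B_k$ costs $2k+\tau$.

\begin{corollary}\label{cor:work}
Let $(S,B)$ be admissible with $S$ symmetric, let $\tau\ge1$, and let $k=\lfloor\tau\rfloor$. For every stable rule of any degree $(p,q)$ with $\gamma_1>0$,
\[
(2k+\tau)\sqrt{\kappa(B_kA)-1}\le3\,(p+q\tau)\sqrt{1/\gamma_1}.
\]
\end{corollary}
\begin{proof}
We have $2k+\tau\le3\tau$ and $2k+\tau\le3k+1\le3\sqrt{c_k}$. With $N=p^2/c_k+q^2$, it follows that
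\begin{equation}\label{eq:cost}
(2k+\tau)\sqrt N\le(2k+\tau)\big(p/\sqrt{c_k}+q\big)\le3(p+q\tau).
\end{equation}
Theorem~\ref{thm:main} gives $\kappa(B_kA)-1\le N/\gamma_1$.
\end{proof}

\subsection{Comparison with Krylov methods}
Krylov methods, such as the multipreconditioned CG method \cite{BG}, choose their coefficients during the iteration. After $p$ applications of $S$ and $q$ applications of $B$, their error still has the form $(I-CA)e^0$, where $e^0$ is the initial error and $C$ comes from a rule of degree $(p,q)$. This rule, however, need not be stable, and it can exploit a favorable spectrum. For such methods we obtain the factor three asymptotically and in a worst-case sense.

Let $(S,B)$ be admissible with $S$ symmetric. Let $(A',S',B')$ be another problem with these properties, on a space of any finite dimension. We say that it \emph{dominates} $(A,S,B)$ if
\[
\lambda_1((\alpha S'+\beta B')A')\ge\lambda_1((\alpha S+\beta B)A)\qquad\text{for all }\alpha,\beta\ge0 .
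\]
The lower bound below uses a tensor-product version of the classical Chebyshev construction; see, e.g., \cite{Nem}.

\begin{proposition}\label{prop:krylov}
Let $S$, $B$, $\tau$, and $k$ be as in Corollary~\ref{cor:work}, and assume that $\nu=\lambda_1((c_kS+B)A)$ lies in $(0,1)$.
\begin{enumerate}
\item[\rm(a)] On every dominating problem, $\ell$ steps of PCG with its preconditioner $B_k$ multiply the energy norm of the error by at most $2\exp\big(-2\ell\sqrt{\nu/(1+\nu)}\big)$.
\item[\rm(b)] If $p+q\tau\le\ell(2k+\tau)$, there are a dominating problem and a nonzero initial error for which every rule of degree $(p,q)$, stable or not, multiplies that norm by at least $\exp\big(-6\ell\sqrt{\nu/(1-\nu)}\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) On a dominating problem, $c_kx+t\ge\nu$ for every unit vector. By \eqref{eq:key} with $j=1$, the preconditioned operator has condition number $\kappa\le1+1/\nu$. The claim follows from the usual PCG bound $2\exp(-2\ell/\sqrt\kappa)$.

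(b) Choose a unit vector $v\in V$ with $c_kx+t=\nu$; then $x,t\le\nu$. Let $x_0,\dots,x_p$ be the extreme points of the Chebyshev polynomial of degree $p$ on $[x,1]$, with $x_0=x$ if $p=0$. Let $a_i$ be the values at zero of the Lagrange basis polynomials for these nodes. Both the $a_i$ and the values $\pm1$ of the Chebyshev polynomial at the nodes alternate in sign (weakly, if $x=0$). Interpolating that polynomial, we find
\[
\sum_i|a_i|=T_p\Big(\frac{1+x}{1-x}\Big)=\cosh\Big(2p\arsinh\sqrt{\frac x{1-x}}\Big)\le\exp\Big(\frac{2p\sqrt x}{\sqrt{1-\nu}}\Big).
\]
Define $t_0,\dots,t_q\in[t,1]$ and $b_0,\dots,b_q$ in the same way.

Take $A'=I$ on $\mathbb R^{(p+1)(q+1)}$. Let $S'$ and $B'$ be diagonal, with entries $x_i$ and $t_l$ at the index $(i,l)$. This problem dominates the given one, because
\[
\alpha x_i+\beta t_l\ge\alpha x+\beta t\ge\lambda_1((\alpha S+\beta B)A).
\]
Let the initial error be $e^0_{il}=|a_ib_l|^{1/2}$. Any rule of degree $(p,q)$ leaves an error $e_{il}=r(x_i,t_l)e^0_{il}$, where the polynomial $r$ has degrees at most $p$ and $q$ in its two variables and $r(0,0)=1$. Hence
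\[
1=\sum_{i,l}a_ib_l\,r(x_i,t_l)\le\|e^0\|\,\|e\|,\qquad\text{so that}\qquad\frac{\|e\|}{\|e^0\|}\ge\frac1{\|e^0\|^2}.
\]
With $N=p^2/c_k+q^2$, we have $p\sqrt x+q\sqrt t\le\sqrt{N\nu}$, and \eqref{eq:cost} gives $\sqrt N\le3\ell$. Therefore
\[
\|e^0\|^2=\sum_i|a_i|\sum_l|b_l|\le\exp\big(6\ell\sqrt{\nu/(1-\nu)}\big). \qedhere
\]
\end{proof}

\section{An example: incomplete Cholesky and AMG}\label{sec:example}
We return to the components used in \cite{Hu}. Let $S$ be one AMG V-cycle on at least two levels. We assume full-rank prolongations, Galerkin coarse operators, an exact solve on the coarsest level, forward Gauss--Seidel pre-smoothing, and backward Gauss--Seidel post-smoothing. Let $LL^T$ be an incomplete Cholesky factorization of $A$ with positive pivots, and let $B$ be the multiple of $(LL^T)^{-1}$ for which $\lambda_n(BA)=1$.

\begin{corollary}\label{cor:amg}
For these components,
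\[
\kappa(\Bco A)\le\frac13+\inf_{\alpha,\beta\ge0,\ \alpha+\beta>0}\kappa\big((\alpha\St+\beta B)A\big).
\]
Moreover, every symmetric $C$ given by a stable rule of degree $(2,1)$ satisfies $\lambda_j(CA)\le3\lambda_j(\Bco A)$ for all $j$.
\end{corollary}
\begin{proof}
Let $A_l$ be the operator, $R_l$ the V-cycle, and $G_l$ the forward Gauss--Seidel error operator on level $l$. Let $P$ be the prolongation to that level. Then
\[
I-R_lA_l=G_l^*(I-PR_{l-1}P^TA_l)G_l,\qquad R_0=A_0^{-1},\qquad \|G_l\|_{A_l}<1 .
\]
If $R_{l-1}$ is symmetric and $0\le R_{l-1}A_{l-1}\le I$, then $PR_{l-1}P^TA_l$ lies between zero and the $A_l$-orthogonal projection $PA_{l-1}^{-1}P^TA_l$. By induction, $S$ is symmetric and $0<SA\le I$. Thus $(S,B)$ is admissible, and $\Sb=\St$ is SPD.

The operator $G_l$ annihilates the first coordinate vector. Hence $I-SA$ is singular, and $\lambda_n(\Sb A)=1$. The claims now follow from Theorem~\ref{thm:add} with $\omega=1$ and from Theorem~\ref{thm:main}.
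\end{proof}

In the experiments of \cite{Hu}, the multiplicative preconditioner needed fewer iterations than the additive preconditioner $\St+B$ on all eight test problems. Corollary~\ref{cor:amg} shows that, once $B$ is scaled as above, no tuning of the additive weights can produce a condition number more than $1/3$ below that of $\Bco$.

\section{Concluding Remarks}\label{sec:end}
We have compared the combined preconditioner with other methods built from the same two components. With $B$ suitably scaled, its condition number exceeds that of any nonnegative combination of $\Sb$ and $B$ by at most $1/3$. For symmetric normalized components, each eigenvalue of $\Bco A$ is at least one third of the corresponding eigenvalue for any stable rule of the same cost. When the costs of the components differ, the analysis suggests using the cheaper one as a Chebyshev smoother, with degree equal to the integer part of the cost ratio.

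We have not determined the best constant in \eqref{eq:three}, which lies between $2$ and $3$. Our arguments also rely on the energy inner product, and they do not cover nonsymmetric or indefinite operators $A$.

\begin{thebibliography}{99}

\bibitem{BK} R.~Bhatia and F.~Kittaneh, \emph{On the singular values of a product of operators}, SIAM J. Matrix Anal. Appl., 11 (1990), pp.~272--277.

\bibitem{BM} P.~E. Bj{\o}rstad and J.~Mandel, \emph{On the spectra of sums of orthogonal projections with applications to parallel computing}, BIT, 31 (1991), pp.~76--88.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, New York, 1995.

\bibitem{BG} R.~Bridson and C.~Greif, \emph{A multipreconditioned conjugate gradient algorithm}, SIAM J. Matrix Anal. Appl., 27 (2006), pp.~1056--1068.

\bibitem{GO} M.~Griebel and P.~Oswald, \emph{On the abstract theory of additive and multiplicative Schwarz algorithms}, Numer. Math., 70 (1995), pp.~163--180.

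\bibitem{Halmos} P.~R. Halmos, \emph{Normal dilations and extensions of operators}, Summa Brasil. Math., 2 (1950), pp.~125--134.

\bibitem{HV} M.~Holst and S.~Vandewalle, \emph{Schwarz methods: to symmetrize or not to symmetrize}, SIAM J. Numer. Anal., 34 (1997), pp.~699--722.

\bibitem{Hu} X.~Hu, S.~Wu, X.-H. Wu, J.~Xu, C.-S. Zhang, S.~Zhang, and L.~Zikatanov, \emph{Combined preconditioning with applications in reservoir simulation}, Multiscale Model. Simul., 11 (2013), pp.~507--521; arXiv:1205.6113.

\bibitem{Lottes} J.~Lottes, \emph{Optimal polynomial smoothers for multigrid V-cycles}, Numer. Linear Algebra Appl., 30 (2023), e2518; arXiv:2202.08830.

\bibitem{McC} S.~F. McCormick, \emph{Multigrid methods for variational problems: general theory for the V-cycle}, SIAM J. Numer. Anal., 22 (1985), pp.~634--643.

\bibitem{Nem} A.~S. Nemirovsky, \emph{Information-based complexity of linear operator equations}, J. Complexity, 8 (1992), pp.~153--175.

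\bibitem{Notay} Y.~Notay, \emph{Convergence analysis of perturbed two-grid and multigrid methods}, SIAM J. Numer. Anal., 45 (2007), pp.~1035--1044.

\bibitem{NN} Y.~Notay and A.~Napov, \emph{Further comparison of additive and multiplicative coarse grid correction}, Appl. Numer. Math., 65 (2013), pp.~53--62.

\bibitem{Sar} Y.~Sarantopoulos, \emph{Bounds on the derivatives of polynomials on Banach spaces}, Math. Proc. Cambridge Philos. Soc., 110 (1991), pp.~307--312.

\bibitem{XuZhang} X.~Xu and C.-S. Zhang, \emph{Convergence analysis of inexact two-grid methods: a theoretical framework}, SIAM J. Numer. Anal., 60 (2022), pp.~133--156; arXiv:2007.12747.

\bibitem{Zalka} C.~Zalka, \emph{Grover's quantum searching algorithm is optimal}, Phys. Rev. A, 60 (1999), pp.~2746--2751.

\end{thebibliography}

\end{document}
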